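# Halfspaces Do Not Evolve Monotonically, but Decision Lists Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Valiant's model of *evolvability*, a hypothesis is improved by random mutation and selection. Evolution is *monotone* if, from any starting point, the loss never rises above its initial value. Feldman proved that under the quadratic loss and a fixed input distribution, every class learnable from statistical queries evolves monotonically. He left the distribution-independent case open. We show that it fails for deterministic hypotheses and accurate selection: whatever the representation, evolving halfspaces on $\{0,1\}^n$ monotonically to a fixed constant accuracy takes $\exp(\Omega(n^{1/8}))$ resources. A small margin is not the sole obstacle. With an accuracy-dependent representation, we evolve decision lists monotonically in polynomial time under every distribution.

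## 1 Introduction

We study *evolvability*, a model of learning due to Valiant (2009). Picture a mechanism that sets the expression level of a protein in response to $n$ environmental signals. It cannot inspect its past mistakes. It can only produce random variants of itself, of which the better ones survive. When the environment changes, adaptation has to begin from whatever mechanism is already in place, and it should not have to pass through worse ones.

Formally, let $X=\{0,1\}^n$ and let $\mathcal C$ be a class of functions $X\to\{-1,1\}$. The environment is an unknown target $f\in\mathcal C$ with an unknown distribution $D$ on $X$. We write $\mu[g]$ for the expectation of $g$ under $\mu$. An *evolution algorithm* has a set $R$ of representations. Each $r\in R$ computes a hypothesis $h_r:X\to[-1,1]$, with loss
$$L(r)=D\big[(f-h_r)^2\big].$$
The algorithm also has a randomized mutator $M$, a pool size $p$, a tolerance $t$ and a number of generations $T$. We use the selection rule of Feldman (2011, Definition 2.2), stated here in terms of loss. Given $r_i$:

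1. Draw $p$ independent candidates from $M(r_i)$, and form estimates $\hat L$ of their losses and of the loss of $r_i$. Usually these are empirical means over $s$ fresh examples.
2. Call a candidate $r$ *beneficial* if $\hat L(r)\le \hat L(r_i)-t$, and *neutral* if $|\hat L(r)-\hat L(r_i)|<t$.
3. Put the candidates in uniformly random order. Let $r_{i+1}$ be the first beneficial one or, if there is none, the first neutral one. If neither exists, the run fails.

The class is *monotonically evolvable* if, for all $n$ and $\varepsilon\in(0,1)$, some algorithm with $p,s,T,1/t\le\mathrm{poly}(n,1/\varepsilon)$ satisfies
$$\Pr\Big(L(r_T)\le\varepsilon\ \text{ and }\ \max_{i\le T}L(r_i)\le L(r_0)\Big)\ge1-\varepsilon \tag{1}$$
for every $f\in\mathcal C$, every $D$ and every $r_0\in R$. One normally also asks that $M$ and $h_r$ be computable in polynomial time. Evolution is *strictly* monotone if, in addition, each generation lowers the loss by an inverse polynomial until the loss is at most $\varepsilon$.

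We allow $R$ to depend on $\varepsilon$. This strengthens our lower bound, and our positive results make use of it.

Without the monotonicity requirement, every class that is efficiently learnable from statistical queries (SQ; Kearns, 1998) is evolvable under the quadratic loss (Feldman, 2009). When the distribution is known, monotonicity costs nothing.

**Proposition 1** (Feldman, 2012, Theorem 5.5). *Fix a distribution $D$. Every class that is SQ learnable over $D$ is monotonically evolvable over $D$ under the quadratic loss.*

Feldman (2012, Section 1.3) left open how to extend this to unknown distributions. He obtained the extension for conjunctions, and later for halfspaces with an inverse polynomial margin (Feldman, 2011). General halfspaces and decision lists are efficiently SQ learnable under all distributions (Blum et al., 1998; Kearns, 1998), but are not covered by these results. Is every SQ learnable class monotonically evolvable?

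**Contributions.** Our main result, Theorem 7, is a negative answer. For halfspaces, (1) cannot hold at $\varepsilon=1/200$ with fewer than $\exp(\Omega(n^{1/8}))$ resources. The bound is unconditional and puts no restriction on $R$ or on the running time of $M$. It holds whenever the loss estimates are accurate to within a third of the tolerance. It also holds for arbitrarily small samples, provided the hypotheses output at most $cn^{1/8}$ bits of precision for a small constant $c$.

Our second result, Theorem 3, makes decision lists strictly monotonically evolvable in polynomial time under all distributions. Every Euclidean embedding of this class has exponentially small margin (Buhrman et al., 2007), so it is out of reach of the large-margin algorithm.

Finally, we show that the lower bound needs hypotheses to be deterministic, as they are in the definition above. If they may toss coins and computation is unrestricted, every SQ learnable class evolves strictly monotonically.

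**Outline.** Section 2 relates monotone evolution to unimodal landscapes and gives the positive results. Section 3 proves the lower bound. Section 4 reviews earlier work and the origin of our tools. Two proofs are deferred to the appendices.

## 2 Monotone Evolution on Unimodal Landscapes

Selection is most effective when the loss has no bad local minimum, whatever the environment. The following notion is the *strictly beneficial neighborhood* of Kanade et al. (2010). We borrow its name from the literature on graphical bandits (Yu and Mannor, 2011).

**Definition 2.** A *unimodal landscape* for $\mathcal C$, with accuracy $\varepsilon$, degree $\Lambda$ and gain $\lambda$, is a directed graph on a set $R$ of representations such that:

- every vertex has at most $\Lambda$ out-neighbors;
- for every $f\in\mathcal C$, every $D$ and every $r$ with $L(r)>\varepsilon$, some out-neighbor $r'$ of $r$ has $L(r')\le L(r)-\lambda$.

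### 2.1 Decision lists are unimodal

A decision list is a sequence of pairs (literal, label) followed by a default label. It outputs the label of the first literal that the input satisfies.

**Theorem 3.** *For every $\varepsilon\in(0,1)$, decision lists have a unimodal landscape with accuracy $\varepsilon$, degree $O(n^2/\varepsilon)$ and gain $(\varepsilon/(1000n))^2$. Hypotheses and neighborhoods are computable in time $\mathrm{poly}(n,1/\varepsilon)$.*

The idea is to keep a Boolean predictor and shrink it slightly on one subcube. Shrinking gains to first order on mistakes and loses only to second order elsewhere. Selection therefore steers the subcube toward the mistakes.

**Proof.** Put $\sigma=\varepsilon/(1000n)$ and $N=\lceil 240n/\varepsilon\rceil$. For $0\le k\le n$, let $\sigma_k=\sigma(1+1/n)^k\in[\sigma,3\sigma]$.

A representation is a pair $r=(F,K)$. Here $F$ is a list of at most $N$ rules (subcube, label), evaluated by first match with default label $+1$, and $K$ is a subcube. If $K$ fixes $k$ variables, then
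$$h_r=F\cdot(1-\sigma_k\mathbf 1_K).$$
Call a literal *free* if $K$ does not fix its variable. There are three kinds of out-neighbors.

- *Reset:* replace $K$ by $X$.
- *Refine:* replace $K$ by $K\cap\ell$, for a free literal $\ell$.
- *Repair:* if $F$ has $N$ rules, delete any one of them. Then prepend a rule $(K',b)$, where $b=\pm1$ and $K'$ is either $K$ or $K\cap\ell$ for a free literal $\ell$. Finally replace $K$ by $X$.

The degree is $O(nN)$. Let $E=\{F\ne f\}$ and $\mu=D(E\cap K)$. Expanding the square gives
$$L(r)=4D(E)-4\sigma_k\mu+\sigma_k^2D(K).$$
Suppose that $L(r)>\varepsilon$. Then $D(E)\ge(\varepsilon-9\sigma^2)/4\ge\varepsilon/5$. There are three cases.

*Case 1: $\mu\le\varepsilon/30$.* Resetting changes the loss by at most
$$-\tfrac45\sigma\varepsilon+\tfrac{12}{30}\sigma\varepsilon+\sigma^2\le-\sigma^2 .$$

*Case 2: $\mu>\varepsilon/30$, and some free literal $\ell$ has $D(E\cap K\cap\ell)\le\mu/(4n)$.* Refine by the negation of $\ell$. Since $(1+\frac1n)(1-\frac1{4n})\ge1+\frac1{2n}$, the loss changes by at most
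$$-2\sigma\mu/n+9\sigma^2\le-\sigma\varepsilon/(15n)+9\sigma^2\le-\sigma^2 .$$

*Case 3: neither of the above.* Consider the first literal $\ell$ of the target list that $K$ does not falsify. If there is none, or if $K$ makes it true, then $f$ is constant on $K'=K$. Otherwise $\ell$ is free and $f$ is constant on $K'=K\cap\ell$. In both situations $D(E\cap K')\ge\varepsilon/(120n)$.

Repair with $K'$ and its true label. If a deletion is needed, delete the rule least likely to fire, which changes $F$ on a set of probability at most $1/N$. Then $D(E)$ falls by at least $\varepsilon/(240n)$, so the loss changes by at most
$$-\varepsilon/(60n)+12\sigma+\sigma^2\le-\sigma^2 .\qquad\blacksquare$$

Treating conjunctions as new variables extends the theorem to $k$-decision lists for every constant $k$.

### 2.2 Evolving on a unimodal landscape

The passage from landscapes to evolution is standard (Feldman, 2012; Kanade et al., 2010). We include it because (1) also constrains the run after accuracy $\varepsilon$ has been reached.

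**Proposition 4.** *A unimodal landscape with accuracy $\varepsilon$, degree $\Lambda$ and gain $\lambda$ yields a strictly monotone algorithm that satisfies (1), with $p,s,T,1/t\le\mathrm{poly}(\Lambda,1/\lambda,1/\varepsilon)$. With probability at least $1-\varepsilon/3$, all its estimates are within $t/3$ of the true losses.*

**Proof.** Let $t=\lambda/2$, $T=\lceil12/t\rceil$ and $\rho=\varepsilon/(3T)$. The mutator returns a uniform out-neighbor with probability $\rho$, if one exists, and otherwise returns the current representation. Take
$$p=\lceil(\Lambda/\rho)\ln(3T/\varepsilon)\rceil,\qquad s=\lceil72t^{-2}\ln(6(p+1)T/\varepsilon)\rceil .$$
Over the whole run, each of the following events has probability at most $\varepsilon/3$, the first by Hoeffding's inequality:

- some estimate errs by more than $t/3$;
- in some generation with $L(r_i)>\varepsilon$, the neighbor promised by Definition 2 is missing from the pool;
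- in some generation, the first candidate in the random order is not $r_i$.

Suppose none of them occurs. Then beneficial candidates lower the loss by at least $t/3$, and one is present whenever $L(r_i)>\varepsilon$. When none is present, $r_{i+1}=r_i$. Since $L\le4$, $T$ generations suffice. ∎

### 2.3 Candidate landscapes for halfspaces

The landscape of Feldman (2011) adds small multiples of the variables to the hypothesis. Its guaranteed gain is quadratic in the margin, which can be exponentially small on $\{0,1\}^n$. The landscape behind Proposition 1 has no such dependence, but its edges depend on $D$.

One might therefore store a model of $D$ in the representation and let selection improve that model too. This works if hypotheses may be randomized, with $L$ averaging over their coins, because the variance of the output can then score the model.

**Proposition 5.** *Suppose a deterministic SQ algorithm learns $\mathcal C$ to error $\varepsilon/16$ under all distributions, with $q$ queries of tolerance $\tau\le1$. Then $\mathcal C$ has a unimodal landscape of randomized hypotheses with accuracy $\varepsilon$, degree $4q+1$ and gain $\mathrm{poly}(\varepsilon\tau/n)$.*

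The proof is in Appendix C. We make no claim about the running time of this construction. The next section shows that for deterministic hypotheses, no construction works.

## 3 Analysis of Monotone Evolution for Halfspaces

### 3.1 Halfspaces with a hidden boundary

Fix a distribution $U$ on $X$. A *decoy* is a tuple $(f,P,Q_+,Q_-)$ in which $f$ is a halfspace, $P$ and $Q_+$ are distributions on $f^{-1}(1)$, and $Q_-$ is a distribution on $f^{-1}(-1)$. For a test $g:X\to[0,1]$, define
$$v(g)=\big|P[g]-U[g]\big|+\big|Q_+[g]-Q_-[g]\big|+\Big(\big|Q_-[g]-U[g]\big|-\tfrac12U[g]\Big)_+ .$$
A small value of $v(g)$ says three things. The test confuses the positive examples $P$ with $U$. It confuses $Q_+$ with $Q_-$, although their labels are opposite. And it has the same mass under $Q_-$ as under $U$, up to a constant factor.

**Lemma 6.** *There is a constant $c_1>0$ such that, for all large $n$, there are a distribution $U$ and a random decoy with*
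$$\mathbb E\,v(g)\le\eta:=\exp(-c_1n^{1/8})\qquad\text{for every }g:X\to[0,1].$$

In the construction, $U$ is a discretized Gaussian, $f$ is negative only far out in a random direction, and $Q_\pm$ are thin slabs on the two sides of the boundary. The proof is in Appendix B.

### 3.2 The lower bound

**Theorem 7.** *There are constants $c,B_0>0$ such that the following holds whenever $B_0\le B\le\exp(cn^{1/8})$. Consider any evolution algorithm with $p,T,1/t\le B$ that satisfies one of two conditions.*

*(a) For every environment and starting point, with probability at least $9/10$, all estimates in the run are within $t/3$ of the true losses.*

*(b) The estimates are empirical means over any number $s\le B$ of fresh examples, and all hypotheses take values in one set whose points are at least $1/B$ apart.*

*Then there are a halfspace $f$, a distribution $D$ and a starting point $r_0\in R$ for which*
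$$\Pr\Big(L(r_T)\le\tfrac1{200}\ \text{ and }\ \max_{i\le T}L(r_i)\le L(r_0)+B^{-7}\Big)\le\tfrac15 .$$

Condition (a) covers exact evaluation and every sample size $s\ge72t^{-2}\ln(20(p+1)T)$. In (b), the candidates may share a sample or use separate ones.

The theorem excludes more than exact monotonicity. An algorithm with polynomial resources that evolves halfspaces must, from some starting point, let the loss rise by an inverse polynomial amount. Together with Proposition 4, the theorem also shows that every unimodal landscape for halfspaces with accuracy $1/200$ has $\max(\Lambda,1/\lambda)\ge\exp(\Omega(n^{1/8}))$.

### 3.3 Proof of Theorem 7

The difficulty is that $R$ is arbitrary. The zero hypothesis is a natural trap, but the designer can leave it out, as we did in Theorem 3. We will show that $R$ contains a trap in any case. If some hypothesis takes intermediate values on a noticeable set, we make those values look like the true conditional means. If none does, predictions must jump from negative to positive, and we penalize the jumps with hidden negative examples.

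Take $U$ and the random decoy from Lemma 6. Set $c=c_1/24$, so that $\eta\le B^{-24}$, and put $\xi=B^{-7}$. The notation $O(\cdot)$ hides absolute constants, and $B_0$ is large compared with them.

We may assume that some $r^-\in R$ has $U[(1+h_{r^-})^2]\le1/200$. Otherwise the theorem holds with $f\equiv-1$ and $D=U$.

**Choosing the starting point.** Call $\{x:|h_r(x)|<1/2\}$ the *undecided set* of $r$.

- *Case 1: some representation has an undecided set of $U$-measure at least $\xi$.* Let $r_0$ be such a representation, let $S$ be its undecided set, and put $\beta=0$.
- *Case 2: all undecided sets have $U$-measure below $\xi$.* Put $S=X$ and $\beta=1/50$. Choose $r_0$ with $\Psi(r_0)\le\inf_{r\in R}\Psi(r)+\xi$, where
$$\Psi(r)=U[(1-h_r)^2]+8\,U(h_r>0).$$

Let $V=U(\cdot\mid S)$. Under (a), let $\bar h$ be $h_{r_0}$ rounded toward zero to a multiple of $\xi$. Under (b), let $\bar h=h_{r_0}$. Either way, $\bar h$ takes at most $3/\xi$ values and $|\bar h-h_{r_0}|\le\xi$. Define
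$$\Delta(r)=V[(h_r-\bar h)^2],\qquad G(r)=V[(1-\bar h)^2]-V[(1-h_r)^2],$$
$$\bar L=\beta V[(1-\bar h)^2]+(1-\beta)V[1-\bar h^2].$$
None of these depends on the decoy. We claim that for every $r\in R$,
$$\frac{1-\beta}4\Delta(r)-\beta G(r)\ge\frac{\Delta(r)}{12}-O(\xi),\qquad\text{and}\qquad\bar L\ge0.009. \tag{2}$$

In Case 1, the first inequality is immediate and $\bar L\ge3/4$.

In Case 2, the choice of $r_0$ gives
$$G(r)\le8\,U(h_r>0\ge h_{r_0})+O(\xi).$$
Outside the undecided sets of $r$ and $r_0$, the event $h_r>0\ge h_{r_0}$ forces $h_r-h_{r_0}\ge1$. Its probability is therefore at most $U[(h_r-h_{r_0})^2]+2\xi\le\Delta(r)+O(\xi)$. The first inequality follows because $0.245-0.16>1/12$.

For the second, $\Psi(r^-)\le4+8/200$ implies $U(h_{r_0}>0)\le0.51$. Hence $\bar L\ge\beta\,U(\bar h\le0)\ge0.49/50$. This proves (2).

**Choosing the environment.** The *cells* are the level sets of $\bar h$ inside $S$ that have positive $U$-measure. Write $a_A$ for the value of $\bar h$ on a cell $A$. Given the decoy, generate an example by first drawing a cell $A$ with probability $V(A)$, and then proceeding as follows.

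- With probability $\beta$, set $y=1$ and draw $x\sim P(\cdot\mid A)$.
- Otherwise, draw $y\in\{-1,1\}$ with mean $a_A$, and draw $x\sim Q_y(\cdot\mid A)$.

By convention, conditioning on a null set leaves a distribution unchanged. We always have $y=f(x)$, so the law $D$ of $x$ defines a valid environment. The law of $(A,y)$ does not depend on the decoy, and $\mathbb E(y-a_A)^2=\bar L$.

The next lemma transfers the properties of a decoy to the cells.

**Lemma 8.** *Let $\alpha=U(A)>0$ and $g:X\to[0,1]$. Put $u=U[g\mid A]$ and $z=v(\mathbf 1_A)+v(g\mathbf 1_A)$. Then*
$$\big|P[g\mid A]-u\big|\le\frac{8z}\alpha,\qquad\big|Q_+[g\mid A]-Q_-[g\mid A]\big|\le\frac{8z}\alpha,\qquad\frac u4-\frac{8z}\alpha\le Q_-[g\mid A]\le4u+\frac{8z}\alpha .$$

**Proof.** The claims are trivial if $z\ge\alpha/8$. Otherwise $P(A)$ and $Q_+(A)$ are positive, and $3\alpha/8\le Q_-(A)\le2\alpha$. The first two claims follow from
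$$\Big|\frac ab-\frac{a'}{b'}\Big|\le\frac{|a-a'|+|b-b'|}b\qquad(0\le a'\le b',\ \ b,b'>0).$$
The third follows from $\alpha u/2-z\le Q_-[g\mathbf 1_A]\le3\alpha u/2+z$. ∎

**The loss of a fixed representation.** For $r\in R$, let $g_1=(1+h_r)/2$ and $g_2=(h_r-\bar h)^2/4$. Call $r$ *typical* for the decoy if
$$\frac1{U(S)}\sum_{A}\big(v(\mathbf 1_A)+v(g_1\mathbf 1_A)+v(g_2\mathbf 1_A)\big)\le\xi .$$
By Lemma 6, the left side has expectation at most $9\eta/\xi^2$. Markov's inequality gives, for each fixed $r$,
$$\Pr(r\text{ is not typical})\le9\eta/\xi^3\le9B^{-3}. \tag{3}$$

Fix a decoy and a typical $r$, and write $h=h_r$. On a cell $A$ with value $a$,
$$(y-h)^2-(y-a)^2=(h-a)^2-2(y-a)(h-a).$$
We take expectations in the two branches of the sampling procedure.

In the first branch $y=1$, so the right side is an affine function of $g_1$ and $g_2$ with bounded coefficients. Lemma 8 lets us replace $P(\cdot\mid A)$ by $U(\cdot\mid A)$.

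In the second branch,
$$\mathbb E\big[2(y-a)(h(x)-a)\mid A\big]=(1-a^2)\big(Q_+[h\mid A]-Q_-[h\mid A]\big).$$
Up to the errors in Lemma 8, this term vanishes, and the mean of $(h-a)^2$ lies between $1/4$ and $4$ times its mean under $U(\cdot\mid A)$.

Now average over cells with weights $V(A)=U(A)/U(S)$. By typicality the errors add up to $O(\xi)$, so
$$\frac{1-\beta}4\Delta(r)-\beta G(r)-O(\xi)\ \le\ L(r)-\bar L\ \le\ 4\Delta(r)-\beta G(r)+O(\xi), \tag{4}$$
$$e(r):=\mathbb E(h_r(x)-a_A)^2\le4\Delta(r)+O(\xi). \tag{5}$$

Call $r$ *near* if $\Delta(r)\le B^{-6}$, and *far* otherwise. This classification does not depend on the decoy. Since $\Delta(r_0)\le\xi^2$ and $|G(r_0)|\le4\xi$, the starting point is near, and $L(r_0)\le\bar L+O(\xi)$ when it is typical.

Suppose that $r$ and $r_0$ are both typical. If $r$ is far, then (2) and (4) give
$$L(r)\ge L(r_0)+B^{-6}/12-O(B^{-7})>L(r_0)+B^{-7}. \tag{6}$$
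If $r$ is near, then (5) and the Cauchy–Schwarz inequality give
$$e(r)\le5B^{-6},\qquad|L(r)-\bar L|\le4\sqrt{e(r)}\le9B^{-3}. \tag{7}$$
In particular, by (2), a near typical representation has loss above $1/200$.

**Neutral moves reveal nothing.** Inequality (3) applies only to representations chosen independently of the decoy. We must rule out that the run learns about the decoy while moving among near representations.

Let $\omega$ collect the coins of the mutator and the random orderings of all generations. Under (b), include also the cell, branch and label of every example. Then $\omega$ is independent of the decoy.

Define a *reference run* that starts at $r_0$, uses $\omega$, and discards all far candidates before selection.

- Under (a), it declares every near candidate neutral.
- Under (b), it computes empirical losses with each prediction $h_r(x)$ replaced by $a_A$, where $A$ is the cell drawn for that example.

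The reference run is a function of $\omega$ alone. It generates at most $B^2$ candidates, counting the discarded ones. By (3), all of them and $r_0$ are typical, except with probability $18/B$.

We exclude one more event, so that near candidates are classified alike in the true run and the reference run for as long as the two agree.

- Under (a), exclude the event that some estimate in the true run errs by more than $t/3$. It has probability at most $1/10$. Outside it, (7) shows that the estimates of two near typical representations differ by at most $2t/3+18B^{-3}<t$.
- Under (b), exclude the event that a near typical representation of the reference run has $h_r(x)\ne a_A$ on one of its examples. The examples are fresh, so by (7) each evaluation has probability at most $B^2e(r)\le5B^{-4}$ of such a mismatch. There are at most $2B^3$ evaluations, so the event has probability at most $10/B$.

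Work outside the excluded events, and suppose the two runs agree at generation $i$. They see the same candidates in the same order. If the true run selects a near beneficial candidate, it is the first near beneficial one. If it selects a near neutral candidate, then no candidate is beneficial and this is the first near neutral one. Either way the reference run makes the same choice.

By induction, the true run follows the reference run until it fails or selects a far candidate. If it selects a far candidate, its loss exceeds $L(r_0)+B^{-7}$ by (6). If it follows the reference run to the end, then $L(r_T)>1/200$ by (7).

Averaged over the decoy, the event in the theorem therefore has probability at most
$$18/B+\max(1/10,\,10/B)\le1/5 .$$
Some decoy does no better than this average, and it supplies $f$ and $D$. ∎

## 4 Related Work on Evolvability

Feldman (2008) showed that evolvability under the Boolean loss is equivalent to learning from correlational statistical queries. Under that loss, halfspaces and decision lists are not evolvable distribution-independently, and neither are conjunctions (Feldman, 2011). These results are query lower bounds, as is the recent one for monotone DNF by Foroughmand-Araabi and Goliaei (2026). Such arguments cannot give Theorem 7, since the quadratic loss provides the full power of SQ learning.

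Michael (2012) introduced the quadratic loss in order to evolve decision lists under the uniform distribution. Kanade et al. (2010) distinguished monotone, strictly monotone and quasi-monotone evolution, where the last permits a rise of $\varepsilon$ in the loss. They showed that in the Boolean model every evolvable class evolves quasi-monotonically. The closest works to ours are Feldman (2011, 2012), whose results are recalled in Section 1.

Several of our tools come from elsewhere. Case 3 of Theorem 3 uses the observation behind the learning algorithm of Rivest (1987). The difficulty of distinguishing the two sides of a threshold goes back to Goldmann et al. (1992). Gaussians altered along a hidden direction are standard in SQ lower bounds (Diakonikolas et al., 2017). The multiplicative estimate in Lemma 6 adapts the hypercontractive argument of Klartag and Regev (2011) from random equators to slabs far from the origin. Proposition 5 combines the simulation argument of Feldman (2012) with multiplicative updates of a reference distribution, as in Feldman (2017).

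## 5 Conclusion

When the input distribution is unknown, monotonicity is a real restriction. Halfspaces are efficiently SQ learnable, yet every representation by deterministic hypotheses contains a trap from which accurate selection cannot quickly escape without first getting worse. Decision lists avoid such traps despite their exponentially small margin.

Theorem 7 does not cover algorithms that combine inaccurate estimates with outputs of very high precision. We have also not determined whether Proposition 5 can be made computationally efficient. A natural next step is to find a combinatorial parameter that locates the boundary between decision lists and halfspaces.

## References

- A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- H. Buhrman, N. Vereshchagin, R. de Wolf. On computation and communication with small bias. *CCC*, 2007.
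- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- V. Feldman. Evolvability from learning algorithms. *STOC*, 2008.
- V. Feldman. Robustness of evolvability. *COLT*, 2009.
- V. Feldman. Distribution-independent evolvability of linear threshold functions. *COLT*, 2011. arXiv:1103.4904.
- V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *JCSS*, 2012 (first version *FOCS*, 2009). arXiv:1002.3183.
- V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
- M.-H. Foroughmand-Araabi, S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.
- M. Goldmann, J. Håstad, A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 1992.
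- V. Kanade, L. Valiant, J. Wortman Vaughan. Evolution with drifting targets. *COLT*, 2010.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- L. Michael. Evolvability via the Fourier transform. *Theoretical Computer Science*, 2012.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. Rivest. Learning decision lists. *Machine Learning*, 1987.
- L. Valiant. Evolvability. *JACM*, 2009.
- J. Y. Yu, S. Mannor. Unimodal bandits. *ICML*, 2011.

## Appendix A. Standard Results

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, let $Z\sim\gamma$, and let $H_k$ be the orthonormal Hermite polynomials. We use the following facts; see O'Donnell (2014, Chapters 9 and 11).

**Lemma 9** (Hermite polynomials). *We have $H_k'=\sqrt k\,H_{k-1}$ and $H_k(u)=\mathbb E(u+iZ_1)^k/\sqrt{k!}$. For unit vectors $w,w'$, the function $H_k(\langle w,\cdot\rangle)$ lies in the degree-$k$ Hermite subspace of $L^2(\gamma)$, and*
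$$\mathbb E\,H_k(\langle w,Z\rangle)H_j(\langle w',Z\rangle)=\mathbf 1_{j=k}\langle w,w'\rangle^k .$$

**Lemma 10** (Hypercontractivity). *Let $m\ge2$.*

*(i) If $g_k$ is the degree-$k$ Hermite component of $g\in L^2(\gamma)$, then $\|g_k\|_2\le m^{k/2}\|g\|_{1+1/m}$.*

*(ii) If $Y$ is a polynomial of degree at most $k$ in independent uniform signs, then $\|Y\|_m\le m^{k/2}\|Y\|_2$.*

## Appendix B. Proof of Lemma 6

**Notation.** Let $m$ be a large integer, and put
$$d=10^8m^7,\qquad\theta=2\sqrt m,\qquad\delta=e^{-6m},$$
$$I_+=[\theta-2\delta,\theta-\delta],\qquad I_-=[\theta+\delta,\theta+2\delta].$$
Draw $w$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $\tilde P$ be $\gamma$ conditioned on $\langle w,Z\rangle\le\theta-\delta$, and let $\tilde Q_\pm$ be $\gamma$ conditioned on $\langle w,Z\rangle\in I_\pm$. We first bound the three terms of $v$ for $(\gamma,\tilde P,\tilde Q_+,\tilde Q_-)$, and then discretize.

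Fix a measurable $g:\mathbb R^d\to[0,1]$ and let $\alpha=\gamma[g]$.

**The first term.** For every $w$,
$$|\tilde P[g]-\alpha|\le\Pr(Z_1>\theta-\delta)\le e^{-m}. \tag{8}$$

**A second-moment bound.** Let $j\ge1$, let $\psi=\sum_{k\ge j}b_kH_k$ be square integrable, and let $F\in L^2(\gamma)$. We claim that
$$\mathbb E_w\Big(\mathbb E_Z\,F(Z)\psi(\langle w,Z\rangle)\Big)^2\le\|F\|_2^2\,\|\psi\|_2^2\,(j/d)^{j/2}. \tag{9}$$
Consider the operator that sends $F$ to the function $w\mapsto\mathbb E_ZF(Z)\psi(\langle w,Z\rangle)$. Its squared norm is the norm of its Gram kernel. By Lemma 9 this kernel is $\sum_{k\ge j}b_k^2\langle w,w'\rangle^k$, which is at most $\|\psi\|_2^2|\langle w,w'\rangle|^j$ in absolute value.

The norm of a symmetric kernel is at most its largest absolute row average. For every $w$, we have $\mathbb E_{w'}|\langle w,w'\rangle|^j\le(j/d)^{j/2}$, by Lemma 10(ii) if $j\ge2$ and by Cauchy–Schwarz if $j=1$. This proves (9).

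**Expanding the slabs.** Let $\varphi_\pm=\mathbf 1_{I_\pm}/\Pr(Z_1\in I_\pm)$, and write $\varphi_\pm=\sum_ka_k^\pm H_k$. Each $a_k^\pm$ is an average of $H_k$ over $I_\pm$, and $a_0^\pm=1$. For large $m$,
$$\|\varphi_\pm\|_2^2=1/\Pr(Z_1\in I_\pm)\le e^{9m}.$$
Put $c_k(w)=\mathbb E_Z\,g(Z)H_k(\langle w,Z\rangle)$, so that $|c_k(w)|\le1$. Then
$$\tilde Q_\pm[g]=\alpha+Y_\pm+W_\pm,\qquad Y_\pm=\sum_{k=1}^ma_k^\pm c_k(w),\qquad W_\pm=\sum_{k>m}a_k^\pm c_k(w).$$
Apply (9) with $j=m+1$. Since $(j/d)^{j/2}\le e^{-11m}$ for large $m$,
$$\mathbb E_w|W_\pm|\le e^{-m}. \tag{10}$$

For the low degrees, Lemma 9 and $\|Z_1\|_k\le\sqrt k$ give $|H_k(u)|\le(|u|+\sqrt k)^k/\sqrt{k!}$. Since $k!\ge(k/e)^k$, this is at most $e^{k/2+|u|\sqrt k}$. Hence, for $k\le m$ and $|u|\le3\sqrt m$,
$$|H_k(u)|\le\min\big((4\sqrt m)^k,\ e^{4m}\big). \tag{11}$$

**The second term.** Points of $I_+$ and $I_-$ are at most $4\delta$ apart. By (11) and the formula for $H_k'$, we have $|a_k^+-a_k^-|\le4\delta\sqrt m\,e^{4m}$ for $k\le m$. Thus $|Y_+-Y_-|\le4m^{3/2}e^{-2m}\le e^{-m}$. With (10),
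$$\mathbb E_w\big|\tilde Q_+[g]-\tilde Q_-[g]\big|\le3e^{-m}. \tag{12}$$

**The third term.** Let $\bar\alpha=\max(\alpha,e^{-m})$. Since $0\le g\le1$,
$$\|g\|_{1+1/m}\le\bar\alpha^{m/(m+1)}\le e\bar\alpha .$$
Only the component $g_k$ contributes to $c_k$. Applying (9) with $F=g_k$ and $\psi=H_k$, and then Lemma 10(i), we get
$$\|c_k\|_2\le(m/d)^{k/4}m^{k/2}e\bar\alpha\qquad(1\le k\le m).$$
Each $c_k$ is a polynomial of degree at most $k$ in the signs of $w$. Lemma 10(ii) and (11) give
$$\|Y_-\|_m\le e\bar\alpha\sum_{k\ge1}\big(4m^{7/4}d^{-1/4}\big)^k=\frac{e\bar\alpha}{24}\le\frac{\bar\alpha}8 .$$
Therefore
$$\mathbb E_w\big(|Y_-|-\bar\alpha/2\big)_+\le\frac{\mathbb E_w|Y_-|^m}{(\bar\alpha/2)^{m-1}}\le4^{-m}.$$
Combining this with (10) and $\bar\alpha\le\alpha+e^{-m}$ yields
$$\mathbb E_w\big(|\tilde Q_-[g]-\alpha|-\alpha/2\big)_+\le3e^{-m}. \tag{13}$$

**Discretization.** Round each coordinate of $z\in\mathbb R^d$ to the nearest of $2^{10m}$ equally spaced points spanning $[-m,m]$, and write the index of that point in binary. This encodes $z$ as a string $x$ of $10md=10^9m^8$ bits. The rounded vector $\hat z(x)$ is an affine function of $x$, so
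$$f(x)=\operatorname{sign}\big(\theta-\langle w,\hat z(x)\rangle\big)$$
is a halfspace. For $z\in[-m,m]^d$ and large $m$, rounding changes $\langle w,z\rangle$ by at most $\sqrt d\cdot2m/(2^{10m}-1)<\delta$.

Let $U$ be the image of $\gamma$ under the encoding. Let $P,Q_+,Q_-$ be the images of $\tilde P,\tilde Q_+,\tilde Q_-$ after conditioning on $[-m,m]^d$. By the last inequality their supports have the required labels, so $(f,P,Q_+,Q_-)$ is a decoy.

It remains to bound the effect of this conditioning. We have $\tilde P\le2\gamma$. Under $\tilde Q_\pm$, given $\langle w,Z\rangle$, each coordinate is Gaussian with variance at most $1$ and mean at most $1$ in absolute value. Each of the three measures thus gives the complement of the box probability at most $4de^{-(m-1)^2/2}\le e^{-m}$. Conditioning therefore changes $v$ by at most $4e^{-m}$.

For any test $g$ on the cube, apply (8), (12) and (13) to its composition with the encoding. This gives $\mathbb E\,v(g)\le11e^{-m}$. Finally, take $m=\lfloor(n/10^9)^{1/8}\rfloor$ and set the unused bits to zero. ∎

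## Appendix C. Proof of Proposition 5

Put $\rho=\varepsilon\tau^2/256$ and $\kappa=\rho^2/\ln(2^n/\rho)$. A representation is a pair $(h,\nu)$, where $h:X\to[-1+\rho,1-\rho]$ and $\nu$ is a distribution with $\nu(x)\ge\rho2^{-n}$ for all $x$. On input $x$ it outputs $h(x)\pm\sqrt{\kappa\ln(1/\nu(x))}$, with a uniformly random sign. The output lies in $[-1,1]$, and
$$L(h,\nu)=D[(f-h)^2]+\kappa D[\ln(1/\nu)].$$

Every statistical query can be written as $a(x)+y\,b(x)$ with $|a|+|b|\le1$. Run the SQ algorithm for at most $q$ queries, answering each with $\nu[g]$, where $g=a+hb$. The out-neighbors of $(h,\nu)$ are:

- $((1-\rho)F,\nu)$, if the algorithm outputs a classifier $F$;
- for each query and sign, $(h',\nu)$, where $h'$ is $h\pm\tau b/2$ clipped to $[-1+\rho,1-\rho]$;
- for each query and sign, $(h,\nu')$, where $\nu'=(1-\rho)\,\nu\cdot\big(1\pm\frac\tau{16}(g-\nu[g])\big)+\rho2^{-n}$.

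Suppose that $L(h,\nu)>\varepsilon$. If all answers are valid for $(f,D)$, then $F$ has error at most $\varepsilon/16$. The first neighbor then has loss at most $\varepsilon/4+2\rho^2\le\varepsilon/2$.

Otherwise some query has $|D[a+fb]-\nu[g]|>\tau$, and one of two cases holds.

*Case 1: $|D[(f-h)b]|>\tau/2$.* With the right sign, the step $\pm\tau b/2$ lowers $D[(f-h)^2]$ by at least $\tau^2/4$. Clipping costs at most $4\rho\le\tau^2/64$.

*Case 2: $|D[g]-\nu[g]|>\tau/2$.* We use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. With the right sign,
$$D[\ln(\nu'/\nu)]\ge\frac{\tau^2}{32}-\frac{\tau^2}{64}-2\rho\ge\frac{\tau^2}{128}.$$

In every case some out-neighbor lowers the loss by at least $\kappa\tau^2/128$. ∎
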